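# A Descent Proof of Local Convergence for Distributionally Robust Survival Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival models that must tolerate both subpopulation shift and outliers can be trained by coupling an outer minimization over sample weights with an inner maximization. Kim, Jo and Chae (2026) introduced this formulation and proved that their alternating algorithm, run with exact inner solutions, converges locally at a linear rate. Their proof identifies the active constraints, differentiates the update map, and bounds its Jacobian in a weighted norm. We give a proof that needs none of these steps. We show that no update increases the objective and that the last update of each cycle removes a fixed fraction of the optimality gap. The only tools are Taylor's formula and compactness of the unit sphere. The assumptions are unchanged, and the constants do not depend on the number of weight updates per cycle.

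## 1 Introduction

A survival model fitted to a heterogeneous population can predict poorly for small groups. Distributionally robust optimization (DRO) counters this by upweighting samples with large loss (Hu and Chen, 2024), but doing so also upweights outliers. Trimming the largest losses first is a remedy when the loss is a sum over samples (Zhai et al., 2021). The Cox partial likelihood (Cox, 1972) is not such a sum.

Kim, Jo and Chae (2026), henceforth KJC, handle losses of this kind through a coupled minimization and maximization over weights. They prove three theorems. The first solves the weight problem for additive losses, the second expresses a supergradient through KKT multipliers, and the third establishes local linear convergence of their algorithm. We regard the third as the main theorem, since it is the guarantee for the method and has the most involved proof.

That proof studies the update map. It invokes second-order sufficiency for local minimality, and uses sensitivity of the Kullback–Leibler (KL) projection to show that the active bounds are identified. It then linearizes the updates in reduced coordinates and estimates the product of their Jacobians in a norm built from the Hessian.

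We study the objective value instead. Near the solution $x^\star$, the outer objective $F$ satisfies

$$
c\|x-x^\star\|^2\;\le\;F(x)-F(x^\star)\;\le\;2\langle\nabla F(x),x-x^\star\rangle \tag{1}
$$

at every feasible point, whichever bounds are active there. Each update minimizes an upper model of $F$, so we can bound its progress by inserting a trial point into that model. The trial point $x$ gives monotonicity, and a point slightly closer to $x^\star$ gives the rate.

The paper makes three contributions.

- We prove the convergence theorem of KJC at full strength, without active-set identification, the implicit function theorem, or matrix norm estimates.
- We obtain a step-size range, a neighborhood and a rate that are uniform in the number of weight updates.
- We include short proofs of their other two theorems. Summation by parts replaces duality and exchange arguments in the first. For the second we only condense their argument.

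## 2 Related Work

**Local analysis of mirror descent.** The weight update is entropic mirror descent (Beck and Teboulle, 2003). KJC analyze it by adapting the active-constraint argument of Bertsekas (1976). Azizian et al. (2022) obtain local rates for Bregman methods by tracking the divergence to the solution. They update all coordinates together and assume $\langle\nabla F(x)-\nabla F(x^\star),x-x^\star\rangle\ge c\|x-x^\star\|^2$. This can fail here, because negative curvature is allowed in directions that leave an active bound. Chen and So (2026) obtain linear rates from a scaled Kurdyka–Łojasiewicz property.

**Linear rates from function values.** The ingredients of our proof are known, and our contribution is to see that they suffice for this scheme. The left inequality in (1) is quadratic growth. The right one is quasar-convexity (Hardt et al., 2018; Hinder et al., 2019), which Martínez-Rubio (2025) studies under constraints. We derive both by the normalized-sequence argument that is standard for second-order conditions (Nocedal and Wright, 2006, Chapter 12). The trial point on the segment to the minimizer is taken from Nesterov (2013), and related conditions are used by Necoara et al. (2015) and Karimi et al. (2016). Confining the iterates to a sublevel set is the idea of the capture theorem (Bertsekas, 1999).

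**Trimming and stochastic order.** The trimmed versions of a distribution have a smallest and a largest element in stochastic order (Horowitz and Manski, 1995; Álvarez-Esteban et al., 2014, Proposition 2.3). Our proof for additive losses applies a finite form of this fact twice, and proves it along the way.

## 3 Problem Setup

Let $\mathcal S_{n-1}$ be the probability simplex in $\mathbb R^n$, and let $\|\cdot\|$ be the Euclidean norm. For $p\in\mathcal S_{n-1}$ and $\gamma\in(0,1]$, put

$$
\mathcal Q_\gamma(p)=\{q\in\mathcal S_{n-1}: q_i\le p_i/\gamma\text{ for all }i\}.
$$

Fix nominal weights $\bar p\in\mathcal S_{n-1}$, levels $\alpha\in(0,1]$ and $\epsilon\in[0,1)$, and a weighted loss $\mathcal L(q,\theta)$ with $\theta\in\Theta\subseteq\mathbb R^m$. The coupled problem is to minimize

$$
F(p,\theta)=\max_{q\in\mathcal Q_\alpha(p)}\mathcal L(q,\theta)
\qquad\text{over } p\in\mathcal C:=\mathcal Q_{1-\epsilon}(\bar p),\ \theta\in\Theta .
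$$

Our $p$ is the vector $q'$ of KJC. We write $x=(p,\theta)$ and $\mathcal X=\mathcal C\times\mathbb R^m$. Derivatives of $F$ are taken within the affine space $\{\sum_i p_i=1\}$.

At an inner maximizer $q$, KKT multipliers are a number $\nu$ and vectors $\lambda,\mu\ge0$ with

$$
\nabla_q\mathcal L(q,\theta)=\nu\mathbf 1-\lambda+\mu,\qquad \lambda_iq_i=0,\qquad \mu_i(p_i/\alpha-q_i)=0. \tag{2}
$$

## 4 Structure of the Weight Problem

Our theorems are numbered as in KJC, and their proofs are in Appendix A. The two results of this section are not needed for the main theorem.

### 4.1 Additive losses

**Theorem 1 (Two-stage structure).** *Fix $\theta$ and let $\mathcal L(q,\theta)=\sum_iq_i\ell_i$ with $\ell_1\le\dots\le\ell_n$. There are indices $k,t$ and numbers $\gamma,\xi\in[0,1]$ such that*

$$
p_i^\star=\frac{\bar p_i}{1-\epsilon}\cdot
\begin{cases}1,&i<k,\\ \gamma,&i=k,\\ 0,&i>k,\end{cases}
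\qquad\qquad
q_i^\star=\frac{p_i^\star}{\alpha}\cdot
\begin{cases}0,&i<t,\\ \xi,&i=t,\\ 1,&i>t\end{cases}
$$

*define a minimizer $p^\star$ of $F(\cdot,\theta)$ on $\mathcal C$ and an inner maximizer $q^\star\in\mathcal Q_\alpha(p^\star)$.*

### 4.2 Non-decomposable losses

**Theorem 2 (Outer supergradient).** *Fix $\theta$ and $p\in\mathcal S_{n-1}$. Let $\mathcal L(\cdot,\theta)$ be continuous on the simplex and $C^1$ near an inner maximizer $q^\star$. Let $\nu,\lambda,\mu$ satisfy (2) at $q^\star$, and put $g=\nabla_q\mathcal L(q^\star,\theta)$.*

*(a) If $p_i>0$, then $\mu_i=(g_i-\nu)_+$. If $q_i^\star<p_i/\alpha$, then $\mu_i=0$. If $0<q_i^\star<p_i/\alpha$, then $g_i=\nu$.*

*(b) Suppose that, for small $h$ with $p+h\in\mathcal S_{n-1}$, inner maximizers $q^h$ at $p+h$ can be chosen with $\|q^h-q^\star\|=O(\|h\|)$. Then*

$$
F(p+h,\theta)\le F(p,\theta)+\langle\mu/\alpha,h\rangle+o(\|h\|).
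$$

## 5 Algorithm

We analyze the same scheme as KJC, in which the inner problem is solved exactly before each weight update. Let $q(x)$ be the inner maximizer at $x=(p,\theta)$, and let $\mu(x)$ be its vector of upper-bound multipliers. Fix a step size $\eta>0$ and an integer $T\ge1$.

**Update of $p$.** With $D_{\rm KL}(w\|p)=\sum_iw_i\log(w_i/p_i)$, set

$$
p^+=\arg\min_{w\in\mathcal C}\Big\{\langle\mu(x)/\alpha,\,w-p\rangle+\tfrac1\eta D_{\rm KL}(w\|p)\Big\}.
$$

**Update of $\theta$.** Set $\theta^+=\theta-\eta\nabla_\theta\mathcal L(q(x),\theta)$.

A cycle takes $x^{(k)}$ to $x^{(k+1)}$ by $T$ updates of $p$ and one update of $\theta$, the latter using the inner solution of the last update of $p$. It therefore consists of $T-1$ *weight steps* $x\mapsto(p^+,\theta)$ and one *joint step* $x\mapsto(p^+,\theta^+)$.

**Theorem 3 (Local convergence).** *Let $0<\alpha<1$ and $0<\epsilon<1$. Let $x^\star=(p^\star,\theta^\star)\in\mathcal X$ have $p^\star>0$ and $\theta^\star$ in the interior of $\Theta$. Write $A=\{i:p^\star_i=\bar p_i/(1-\epsilon)\}$, and assume the following.*

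*(i) The loss $\mathcal L$ is $C^2$ near $(q(x^\star),\theta^\star)$. For $x$ near $x^\star$, the inner maximizer $q(x)$ is unique and has a coordinate strictly between its bounds, and the maps $q(\cdot)$ and $\mu(\cdot)$ are $C^1$.*

*(ii) The KKT conditions for minimizing $F$ on $\mathcal X$ hold at $x^\star$, with a multiplier $\kappa_i>0$ for each upper bound $i\in A$.*

*(iii) The Hessian $H$ of $F$ at $x^\star$ satisfies $v^\top Hv>0$ for every nonzero direction $v$ whose weight coordinates sum to zero and vanish on $A$.*

*Then $x^\star$ is a strict local minimizer of $F$ on $\mathcal X$. Moreover, there are $r,\sigma,\eta_0>0$ with $\sigma\eta_0<1$, and a neighborhood $\mathcal N$ of $x^\star$ in $\mathcal X$, such that*

$$
\|x^{(k)}-x^\star\|\le r\,(1-\sigma\eta)^{k/2},\qquad k=0,1,2,\dots,
$$

*for all $T\ge1$, $\eta\in(0,\eta_0]$ and $x^{(0)}\in\mathcal N$.*

This is the bound $C\rho^k$ of KJC, with $C=r$ and $\rho=\sqrt{1-\sigma\eta}$.

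## 6 Conclusion

Local linear convergence of the coupled DRO algorithm follows from inequality (1) and two choices of trial point. The weight steps enter only through the fact that they do not increase the objective, so their number plays no role. Like the original theorem, ours assumes exact inner maximization and does not cover the inexact inner updates used in practice.

### AI use statement

An AI model produced the text and proofs of this paper. They have not been formally verified.

## A Appendix

### A.1 Additive losses

**Proof of Theorem 1.** Both optimizations are monotone in the tail sums $\tau_j(u)=\sum_{i\ge j}u_i$, and in each one a single vector is extremal for all $j$.

Summation by parts gives $\sum_iq_i\ell_i=\ell_1+\sum_{j\ge2}(\ell_j-\ell_{j-1})\tau_j(q)$, where the differences are nonnegative. Every $q\in\mathcal Q_\alpha(p)$ has $\tau_j(q)\le\min\{1,\tau_j(p)/\alpha\}$. Fill the caps $p_n/\alpha,\,p_{n-1}/\alpha,\dots$ in this order until the mass is one, which is possible because they sum to at least one. The resulting vector attains every tail bound. It is therefore an inner maximizer, and

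$$
F(p,\theta)=\ell_1+\sum_{j\ge2}(\ell_j-\ell_{j-1})\min\{1,\tau_j(p)/\alpha\}.
$$

This expression is nondecreasing in each $\tau_j(p)$. Every $p\in\mathcal C$ has $1-\tau_j(p)\le\min\{1,\sum_{i<j}\bar p_i/(1-\epsilon)\}$. Filling the caps $\bar p_i/(1-\epsilon)$ from $i=1$ upward attains all these bounds, and so gives an outer minimizer. The two fillings have the stated form. ∎

### A.2 Non-decomposable losses

**Proof of Theorem 2.** If $p_i>0$, the two bounds on $q_i^\star$ cannot both be active, so $\lambda_i\mu_i=0$. Since $\mu_i-\lambda_i=g_i-\nu$, we get $\mu_i=(g_i-\nu)_+$. The rest of (a) holds because an inactive bound has a zero multiplier.

For (b), we follow KJC. By (2),

$$
\langle g,q^h\rangle\le\nu+\langle\mu,p+h\rangle/\alpha,
\qquad
\langle g,q^\star\rangle=\nu+\langle\mu,p\rangle/\alpha .
$$

Subtract, and use $\mathcal L(q^h,\theta)-\mathcal L(q^\star,\theta)=\langle g,q^h-q^\star\rangle+o(\|h\|)$. ∎

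### A.3 Local convergence analysis

**Proof of Theorem 3.** We compute the gradient of $F$ and prove (1). We then show that no step increases $F$ and that the joint step contracts the gap. Throughout,

$$
d=x-x^\star,\qquad \Delta(x)=F(x)-F(x^\star),\qquad G(x)=\big(\mu(x)/\alpha,\ \nabla_\theta\mathcal L(q(x),\theta)\big).
$$

**Step 1: The gradient of $F$ is $G$.** Differentiate $F(x)=\mathcal L(q(x),\theta)$ and substitute (2) for $\nabla_q\mathcal L$. The term in $\nu$ vanishes because $\sum_iq_i(x)=1$. If $\lambda_i>0$, the nonnegative function $q_i(\cdot)$ is zero at $x$, so $\mathrm dq_i=0$. If $\mu_i>0$, the same reasoning applied to $p_i/\alpha-q_i(\cdot)$ gives $\mathrm dq_i=\mathrm dp_i/\alpha$. Hence $\mathrm dF=\langle G,\mathrm dx\rangle$. By (i), $G$ is $C^1$, so $F$ is $C^2$ near $x^\star$.

**Step 2: The basic inequality.** We show that, for some $c\in(0,1]$ and all $x\in\mathcal X$ near $x^\star$,

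$$
c\|d\|^2\le\Delta(x)\le2\langle G(x),d\rangle. \tag{3}
$$

In particular, $x^\star$ is a strict local minimizer.

Since $p^\star>0$, assumption (ii) says that $G(x^\star)=(\omega\mathbf 1-\sum_{i\in A}\kappa_ie_i,\,0)$ for some $\omega\in\mathbb R$. For $x\in\mathcal X$, the weight coordinates of $d$ sum to zero and are nonpositive on $A$. Thus

$$
\langle G(x^\star),d\rangle=a(d),\qquad\text{where } a(v):=\sum_{i\in A}\kappa_i|v_i| .
$$

By Taylor's formula, both $\Delta(x)$ and $2\langle G(x),d\rangle-\Delta(x)$ have the form

$$
\psi(x)=a(d)+\beta\,d^\top Hd+o(\|d\|^2),
$$

with $\beta=\frac12$ and $\beta=\frac32$ respectively. It suffices to show that each such $\psi$ is at least a positive multiple of $\|d\|^2$ near $x^\star$ in $\mathcal X$.

If not, there are $x_j\to x^\star$ in $\mathcal X$ with $\psi(x_j)<\|d_j\|^2/j$. Along a subsequence, $v_j=d_j/\|d_j\|$ converges to a unit vector $v$. Dividing by $\|d_j\|^2$ gives

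$$
\frac{a(v_j)}{\|d_j\|}+\beta\,v_j^\top Hv_j\le o(1).
$$

The first term is nonnegative and the second converges, so $v^\top Hv\le0$ and $a(v)=0$. The weight coordinates of $v$ therefore vanish on $A$, and they sum to zero. This contradicts (iii).

**Step 3: No step increases $F$.** Choose $r\in(0,1]$ and $\Lambda\ge1$ so that the following hold on the convex set $B=\{x\in\mathcal X:\|d\|\le2r\}$: the parameter lies in $\Theta$, inequality (3) holds, $p_i\ge1/\Lambda$ for all $i$, $\|G\|\le\Lambda$, and $G$ is $\Lambda$-Lipschitz. Let

$$
\eta\le\eta_0:=\frac r{2\Lambda},\qquad \mathcal N=\{x\in B:\Delta(x)\le cr^2\}.
$$

For $x\in B$ and $u=(w,\vartheta)\in\mathcal X$, define

$$
M_x(u)=\langle G(x),u-x\rangle+\tfrac1\eta D(u,x),\qquad D(u,x)=D_{\rm KL}(w\|p)+\tfrac12\|\vartheta-\theta\|^2 .
$$

A weight step minimizes $M_x$ over $\mathcal C\times\{\theta\}$, and the joint step minimizes it over $\mathcal X$. We also have

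$$
\tfrac12\|u-x\|^2\le D(u,x)\le\Lambda\|u-x\|^2. \tag{4}
$$

The lower bound holds because $(s\log s)''\ge1$ on $(0,1]$. The upper bound holds because $\log s\le s-1$ gives $D_{\rm KL}(w\|p)\le\sum_i(w_i-p_i)^2/p_i$.

Let $x\in\mathcal N$, so that $\|d\|\le r$ by (3), and let $x^+$ be the result of either kind of step. Then $M_x(x^+)\le M_x(x)=0$. With (4), this gives $\|x^+-x\|\le2\eta\Lambda\le r$, so $x^+\in B$. Since $G$ is $\Lambda$-Lipschitz and $\Lambda\le1/\eta$,

$$
\Delta(x^+)\le\Delta(x)+\langle G(x),x^+-x\rangle+\tfrac\Lambda2\|x^+-x\|^2\le\Delta(x)+M_x(x^+). \tag{5}
$$

Hence $\Delta(x^+)\le\Delta(x)$ and $x^+\in\mathcal N$.

**Step 4: The joint step contracts the gap.** Put $t=c\eta/(4\Lambda)\in(0,1)$. The point $x-td$ lies in $\mathcal X$ by convexity. For the joint step, (4) and (3) therefore give

$$
M_x(x^+)\le M_x(x-td)\le-t\langle G(x),d\rangle+\frac{t}{4}\,c\|d\|^2\le-\frac t2\Delta(x)+\frac t4\Delta(x).
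$$

By (5), $\Delta(x^+)\le(1-t/4)\Delta(x)$. Every cycle ends with a joint step, so

$$
c\|x^{(k)}-x^\star\|^2\le\Delta(x^{(k)})\le(1-t/4)^k\,cr^2 .
$$

This is the claimed bound with $\sigma=c/(16\Lambda)$. ∎

**Remark.** Assumptions (ii) and (iii) serve only to give $\langle G(x^\star),d\rangle\ge0$ and to exclude the limit direction $v$ in Step 2. The same proof therefore allows some $\kappa_i$ to vanish, provided that $v^\top Hv>0$ for every nonzero feasible direction $v$ with $\langle G(x^\star),v\rangle=0$. The original proof also shows that the active bounds are identified. That fact is not part of the theorem, and we neither use nor prove it.
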